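# Sharp width threshold of the random deep splitting method for nonlinear parabolic PDEs and PIDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random deep splitting method of Neufeld, Schmocker and Wu fits a random neural network with $K$ neurons to the same $J$ simulated paths at each of $N$ time steps. Its known error bound requires $K/J\to0$. In this paper, we show that the unregularized method tolerates much wider networks. For periodic semilinear equations with a nondegenerate diffusion, or with absolutely continuous jumps of infinite activity, it converges along the simulated paths whenever $\limsup K/J<1$, and it fails for $K\ge J$. For compound Poisson jumps it converges only if $K/J\to0$. The threshold $K=J$ also governs the value returned for semilinear heat equations on $\mathbb R^d$ with normalized inputs. In the periodic elliptic case with $d\ge3$, the statistical error is of order $K/(NJ)+K^{1-2/d}/J$, and this order is sharp. The main tool is a Nash inequality for products of random projections.

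## 1. Introduction

In this paper, we ask how many neurons the random deep splitting method can use on a given number of simulated paths.

The deep splitting method [2] solves a semilinear parabolic equation backward in time, with one regression per step, as in [22]. Neufeld, Schmocker and Wu [18] extended it to partial integro-differential equations (PIDEs) with jumps of infinite activity and replaced the trained networks by random ones. Their algorithm draws $K$ neurons and $J$ paths once, and then solves $N$ linear least squares problems. The bound in [18, Theorem 3.12] contains the term $K(\ln J+1)/J$, so it needs $K\ll J$. Their experiments, however, use $J=500$ and values of $K$ between $10$ and $2000$.

A restriction of this kind is standard in regression Monte Carlo. The estimates in [11, 15] contain the ratio $K/J$, often multiplied by powers of $N$. Much stronger restrictions for polynomial bases are found in [8, 9]. The ratio can be avoided by changing the method, for instance through basis functions with explicit conditional expectations [3]. For a single regression on random neurons, a ridge penalty replaces $K$ by an effective dimension [1].

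The closest result known to us is due to Mou [16]. He shows that the statistical error of least squares temporal difference learning for a linear elliptic equation grows sublinearly in $K$. His theorem assumes hypercontractive features, a step size polynomially small in $K$, and a trajectory longer than $K$ by logarithmic factors. We also refer to [5] for the advantage of temporal differences in finite state spaces, and to [4] for ridge-regularized temporal difference learning with as many features as visited states, up to a constant. We know of no consistency theorem for the unregularized backward scheme when $K$ is proportional to $J$. In that regime a single regression retains a fixed share of the noise, and the Gram matrices of random neurons are also ill-conditioned [1].

We prove that the method can nevertheless converge, and that the activity of the driving process decides whether it does. For periodic problems, as $N,K,J\to\infty$, we obtain the following picture (Corollary 3.6).

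| Driving noise | $K/J\to0$ | $K/J\to\alpha\in(0,1)$ | $K\ge J$ |
|---|---|---|---|
| Nondegenerate diffusion, with or without jumps | converges | **converges** | fails |
| Absolutely continuous jumps of infinite activity | converges | **converges** | fails |
| Compound Poisson process | converges | **fails** | fails |

No relation between $N$ and $J$ is needed. These statements follow from a nonasymptotic upper bound (Theorem 3.4) and from lower bounds that match it in the elliptic case (Theorem 3.5). For Lipschitz data, trigonometric features and $d\ge3$, accuracy $\epsilon$ then needs only $O(\epsilon^{-d})$ paths, whereas a bound containing $K/J$ asks for $\epsilon^{-d-2}$. Theorem 3.8 gives the same threshold for the value $u(0,x_0)$ of a semilinear heat equation on $\mathbb R^d$.

The reason is that the noise left by one regression passes through all subsequent ones. It is therefore multiplied by a product of orthogonal projections in $\mathbb R^J$. We estimate this product by adapting Nash's argument for heat kernels [17] to matrix-valued functions of $J$ particles. The required inequality comes from the exchangeability of nearby paths. No Gram matrix is inverted or estimated in this argument.

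### 1.1. Outline

Section 2 recalls the algorithm. Section 3 states the assumptions and results, Section 4 treats examples, and Section 5 contains the proofs.

### 1.2. Notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, $\mathbf i$ for the imaginary unit, and $\mathbf e_1=(1,0,\dots,0)$. The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries the uniform probability measure. The positive part of a number or of a symmetric matrix is $(\cdot)_+$. For a random vector $y\in\mathbb R^J$ we put $\|y\|_J=(\mathbb E\|y\|^2/J)^{1/2}$. Constants $c,C>0$ depend only on $d$, $T$, the constant $L$ below, and the coefficients of the equation.

## 2. Derivation of the algorithm

Let $T>0$, $\mu\in\mathbb R^d$, $\sigma\in\mathbb R^{d\times d}$, and let $\nu$ be a Lévy measure with $\int\|z\|^2\nu(dz)<\infty$. We consider the terminal condition $u(T,\cdot)=g$ and the equation

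$$
\begin{aligned}
&\partial_tu+\langle\nabla u,\mu\rangle+\tfrac12\operatorname{tr}(\sigma\sigma^\top\operatorname{Hess}u)+f(t,x,u)\\
&\qquad+\int\big(u(t,x+z)-u(t,x)-\langle\nabla u(t,x),z\rangle\big)\nu(dz)=0 .
\end{aligned}\tag{2.1}
$$

Let $Z$ be the associated Lévy process, with Brownian part $\sigma W$. By the solution we mean the unique bounded continuous function satisfying

$$
u(t,x)=\mathbb E\,g(x+Z_{T-t})+\int_t^T\mathbb E\,f\big(s,x+Z_{s-t},u(s,x+Z_{s-t})\big)\,ds. \tag{2.2}
$$

### 2.1. Temporal discretization

Put $h=T/N$ and $t_n=nh$. Fix $\delta\in(0,1)$, the set $A_\delta=\{\|z\|\ge\delta\}$, and a positive integer $\mathcal M\ge\nu(A_\delta)$. The scheme of [18] is $X_{n+1}=X_n+\Delta_n$, where

$$
\Delta_n=h\mu+\sigma(W_{t_{n+1}}-W_{t_n})+\sum_{t_n<s\le t_{n+1}}(Z_s-Z_{s-})\mathbb 1_{A_\delta}(Z_s-Z_{s-})-\frac{h\nu(A_\delta)}{\mathcal M}\sum_{i=1}^{\mathcal M}V_{n,i}.
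$$

Here the $V_{n,i}$ are independent samples from the normalized restriction of $\nu$ to $A_\delta$. We also allow *exact simulation*, $\Delta_n=Z_{t_{n+1}}-Z_{t_n}$, and then set $\delta=0$. Define

$$
\psi(k)=\tfrac12\|\sigma^\top k\|^2+\int_{A_\delta}(1-\cos\langle k,z\rangle)\,\nu(dz),\qquad e^{N,\delta}=\frac1N+\int_{\|z\|<\delta}\|z\|^2\nu(dz).
$$

The last term of $\Delta_n$ is independent of the others and has variance at most $Ch^2$. Hence, with $\chi(k)=\mathbb E e^{\mathbf i\langle k,\Delta_n\rangle}$,

$$
\mathbb E\Delta_n=h\mu,\qquad \mathbb E\|\Delta_n\|^2\le Ch,\qquad 1-Ch\|k\|^2\le|\chi(k)|^2\le e^{-2h\psi(k)}. \tag{2.3}
$$

Let $Q\varphi(x)=\mathbb E\varphi(x+\Delta_n)$. The time-discrete solution is given by

$$
\mathcal V_N=g,\qquad \mathcal V_n=Q(\mathcal V_{n+1}+hF_{n+1}),\qquad F_n=f(t_n,\cdot,\mathcal V_n). \tag{2.4}
$$

### 2.2. Deep splitting as a product of projections

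Let $X^1,\dots,X^J$ be independent copies of $X$, and write $\mathbf X_n=(X^1_n,\dots,X^J_n)$. Functions are applied to $\mathbf X_n$ componentwise. Let $\mathcal F_0,\dots,\mathcal F_N$ be finite-dimensional spaces of bounded functions, drawn independently of the paths. Denote by $P_n$ the orthogonal projection of $\mathbb R^J$ onto $\{\varphi(\mathbf X_n):\varphi\in\mathcal F_n\}$.

At step $n$, [18, Algorithm 1] computes a least squares fit $\widehat v_n\in\mathcal F_n$. Whichever minimizer is chosen, the values $Y_n=\widehat v_n(\mathbf X_n)$ satisfy

$$
Y_N=g(\mathbf X_N),\qquad Y_n=P_n\big(Y_{n+1}+hf(t_{n+1},\mathbf X_{n+1},Y_{n+1})\big). \tag{2.5}
$$

Put $\Pi_{n,l}=P_nP_{n+1}\cdots P_l$, and let $\xi_l=(\mathcal V_{l+1}+hF_{l+1})(\mathbf X_{l+1})-\mathcal V_l(\mathbf X_l)$ be the noise in step $l$. The *total error* and the *statistical error* are

$$
\mathrm{err}=\max_{n<N}\|Y_n-u(t_n,\mathbf X_n)\|_J^2,\qquad \mathrm{err}_{\rm stat}=\max_{n<N}\Big\|\sum_{l=n}^{N-1}\Pi_{n,l}\,\xi_l\Big\|_J^2 .
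$$

## 3. Setting and main results

### 3.1. Assumptions and setting

**Assumption 3.1** (Lipschitz data). We have $|g|\le L$ and $|f(\cdot,\cdot,0)|\le L$, the function $g$ is $L$-Lipschitz, and

$$|f(t,x,v)-f(s,y,w)|\le L\big(|t-s|^{1/2}+\|x-y\|+|v-w|\big).$$

**Assumption 3.2** (Periodic setting). The functions $f,g$ are $2\pi$-periodic in each space variable, and $X_0$ is uniform on $\mathbb T^d$.

**Assumption 3.3** (Features). Every $\mathcal F_n$ equals $\mathcal F=\operatorname{span}(\varphi_1,\dots,\varphi_K)$, and one of the following holds.

- **(RN)** $\varphi_i(x)=\rho(A_i^\top\iota(x)-B_i)$, where $\iota(x)=(\cos x_r,\sin x_r)_{r\le d}$. The $(A_i,B_i)$ are independent standard normal vectors in $\mathbb R^{2d+1}$. The activation $\rho$ is real analytic and not a polynomial, for example $\rho=\tanh$.
- **(TP)** $\mathcal F$ consists of the real trigonometric polynomials with frequencies $\|k\|_\infty\le R$, where $R\in\mathbb N$ and $K=(2R+1)^d$.

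The input layer $\iota$ is a common way of making a network periodic, cf. [7]. For $\eta\in(0,1]$ we define the *effective width*

$$
K_{\rm eff}=\sum_{i=1}^K\frac1{1+\eta\,\Psi\big((\eta^2i)^{1/d}\big)},\qquad \Psi(r)=\inf\{\psi(k):k\in\mathbb Z^d,\ \|k\|\ge r\}.
$$

Unless stated otherwise, $\eta=1-K/J$.

### 3.2. Main results

**Theorem 3.4.** *Let Assumptions 3.1–3.3 hold. There is a sequence $\varepsilon_K\to0$, independent of $N,\delta,\mathcal M,J$, such that*

$$\mathrm{err}\le C\big(e^{N,\delta}+\varepsilon_K^2+\mathrm{err}_{\rm stat}\big).$$

*In case (TP), $\varepsilon_K\le CK^{-1/d}$. Moreover, for all $N$ and all $K<J$,*

$$
\mathrm{err}_{\rm stat}\le \frac CJ\Big(\frac K{\eta N}+K_{\rm eff}\Big). \tag{3.1}
$$

The essential part is (3.1). The next result shows that both of its terms occur already for a linear equation.

**Theorem 3.5.** *Let Assumptions 3.2 and 3.3 hold, with $f=0$, $g(x)=\cos x_1$ and $N\ge C$. Then*

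$$\sqrt{\mathrm{err}}\ge\sqrt{\mathrm{err}_{\rm stat}}-C\big(\sqrt{e^{N,\delta}}+\varepsilon_K\big),$$

*and $\mathrm{err}=\mathrm{err}_{\rm stat}$ in case (TP) with exact simulation. Furthermore, $\mathrm{err}_{\rm stat}\ge c\,\psi(\mathbf e_1)\,\ell$ for each of the following values of $\ell$:*

1. *$\ell=1$ if $K\ge J$, and $\ell=\min\{1,K/(\eta NJ)\}$ if $K<J$;*
2. *$\ell=J^{-1}\sum_{i\le K}i^{-2/d}$ in case (TP) with $K\le J$;*
3. *$\ell=\min\{1,K/J\}^2$ if $Z$ is an exactly simulated compound Poisson process.*

If $\sigma$ is invertible, then $\Psi(r)\ge cr^2$. For $K/J$ bounded away from $1$, the statistical error is therefore at most of order

$$
\frac K{NJ}+\frac1J\cdot\begin{cases}1,&d=1,\\ 1+\ln K,&d=2,\\ K^{1-2/d},&d\ge3,\end{cases}
$$

and in case (TP) this order is attained.

We say that the method *converges* along a sequence of parameters if $\mathrm{err}\to0$ for all admissible $f$ and $g$.

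**Corollary 3.6.** *Let Assumptions 3.1–3.3 hold, and let $N,K,J\to\infty$ and $\delta\to0$.*

1. *Suppose that $\sigma$ is invertible, or that $\nu$ is absolutely continuous with infinite mass. The method converges if $\limsup K/J<1$. It does not converge if $K\ge J$.*
2. *Suppose that $\sigma$ is invertible and $(J-K)/J^{1-2/(d+4)}\to\infty$. The method converges if and only if $N(1-K/J)\to\infty$.*
3. *Suppose that $Z$ is an exactly simulated compound Poisson process, with $\nu\ne0$ absolutely continuous. The method converges if and only if $K/J\to0$.*

**Corollary 3.7.** *Let Assumptions 3.1–3.3 hold with (TP), $d\ge3$ and $\sigma$ invertible. If $J\ge2K$, then $\mathrm{err}\le C(e^{N,\delta}+K^{-2/d})$. If $J\ge24K\ln K$ and $T_\vartheta$ denotes truncation at a level $\vartheta\ge\|u\|_\infty$, then also*

$$\max_{n<N}\mathbb E\|T_\vartheta\widehat v_n-u(t_n,\cdot)\|^2_{L^2(\mathbb T^d)}\le C(e^{N,\delta}+K^{-2/d})+4\vartheta^2K^{-2}.$$

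Next, we drop periodicity and start all paths at one point $x_0\in\mathbb R^d$, as in the experiments of [18]. We normalize the inputs by a distribution function, a device also used in [10]. With $\Phi$ the standard normal distribution function, put

$$\Theta_t(x)=\big(2\pi\,\Phi((x_r-x_{0,r})/\sqrt t)\big)_{r\le d}.$$

Let $\mathcal F$ be spanned by the constant $1$ and $K-1$ neurons of type (RN). Take $\mathcal F_n=\{\varphi\circ\Theta_{t_n}:\varphi\in\mathcal F\}$ for $n\ge1$, and let $\mathcal F_0$ consist of the constants. The algorithm returns the number $\widehat v_0$.

**Theorem 3.8.** *In this setting, let Assumption 3.1 hold, let $\mu=0$, $\sigma=I$, $\nu=0$, and let $N,K,J\to\infty$.*

1. *If $\limsup K/J<1$, then $\mathrm{err}\to0$. In particular, $\widehat v_0\to u(0,x_0)$ in $L^2$.*
2. *If $K\ge J$, then $\widehat v_0\to\mathbb E\,y(0)$ in $L^2$, where $y$ solves the pathwise equation*
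$$y'(t)=-f(t,x_0+W_t,y(t)),\qquad y(T)=g(x_0+W_T).$$

The two limits differ in general; see Section 4.2. Finally, the estimate (3.1) does not rely on constant coefficients.

**Proposition 3.9.** *Let Assumptions 3.1–3.3 hold and $\nu=0$. Let $\mu,\sigma$ be bounded functions of $(t,x)$, periodic and uniformly Lipschitz in $x$, with $\sigma\sigma^\top$ uniformly elliptic. Let $X$ be the Euler scheme, and use its transition operators in (2.4). There is $p_*>0$, independent of $N,K,J$, such that (3.1) holds for all $K<p_*J$, with $\eta=p_*-K/J$ and $\Psi(r)=r^2$.*

**Remark 3.10.** The results concern exact least squares solutions, and the constants depend on $d$. The quantity $\mathrm{err}$ compares the fit with the true solution at the simulated points. Only Corollary 3.7 bounds the error at new points. We do not settle the window $0<J-K=O(J^{1-2/(d+4)})$, nor the proportional regime for unnormalized neurons on $\mathbb R^d$.

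## 4. Examples

### 4.1. Stable-like and Variance-Gamma jumps

Suppose that $\nu(dz)\ge c\|z\|^{-d-\beta}dz$ on the unit ball, where $\beta\in[0,2)$. The Variance-Gamma measure of [18, Section 4.4] satisfies this with $\beta=0$.

The mean of $1-\cos\langle k,z\rangle$ over a shell $\{a\le\|z\|\le2a\}$ is a positive continuous function of $a\|k\|$ that tends to $1$ at infinity. Summing over dyadic shells gives, for $2\le r\le1/\delta$,

$$\Psi(r)\ge cr^\beta\quad(\beta>0),\qquad \Psi(r)\ge c\ln r\quad(\beta=0).$$

Let $\delta\le K^{-1/d}$ and let $K/J$ stay away from $1$. Then $K_{\rm eff}=O(\sum_{i\le K}i^{-\beta/d})$ for $\beta>0$, and $K_{\rm eff}=O(K/\ln K)$ for $\beta=0$.

### 4.2. Pricing with counterparty credit risk

In Theorem 3.8, take the nonlinearity $f(v)=-\zeta\min(v,0)$ with $\zeta>0$ from [18, Section 4.3], and let $g$ take both signs. Put $G=g(x_0+W_T)$ and $\tau=\int_0^T\mathbb 1_{\{u(t,x_0+W_t)<0\}}dt$. The linear Feynman–Kac formula and the pathwise equation give

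$$u(0,x_0)=\mathbb E[e^{-\zeta\tau}G],\qquad y(0)=\max_{0\le a\le T}e^{-\zeta a}G.$$

Since $u$ is continuous, the event $\{0<\tau<T,\ G\ne0\}$ has positive probability. Thus $\mathbb Ey(0)>u(0,x_0)$. With $K=\lfloor0.99J\rfloor$ the method converges to the correct price. With $K=J$ it converges to a strictly larger one.

## 5. Proof of results

### 5.1. Auxiliary results

The first two lemmas use only Assumption 3.1. The first is a version of [18, Theorem 3.12(i)].

**Lemma 5.1.** *The functions $\mathcal V_n$, $F_n$ and $u(t,\cdot)$ are bounded by $C$ and $C$-Lipschitz, and $u$ is $\frac12$-Hölder in time. Moreover, $\|\mathcal V_n-u(t_n,\cdot)\|_\infty^2\le Ce^{N,\delta}$.*

*Proof.* Convolution with a probability measure increases neither the supremum norm nor the Lipschitz constant. The bounds in $x$ therefore follow from (2.2), (2.4) and Grönwall's inequality. The Hölder bound follows from $u(t,x)=\mathbb Eu(s,x+Z_{s-t})+O(s-t)$ for $t\le s$.

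The sum $S_l=\Delta_0+\dots+\Delta_{l-1}$ differs from $Z_{t_l}$ by the compensated small jumps and by $l$ independent centred errors of variance at most $Ch^2$. Hence $\mathbb E\|S_l-Z_{t_l}\|^2\le Ce^{N,\delta}$. Iterating (2.4) gives

$$\mathcal V_n(x)=\mathbb Eg(x+S_{N-n})+h\sum_{l>n}\mathbb EF_l(x+S_{l-n}).$$

Subtracting (2.2), we find that $a_n=\|\mathcal V_n-u(t_n,\cdot)\|_\infty$ satisfies $a_n\le C\sqrt{e^{N,\delta}}+hL\sum_{l>n}a_l$. Grönwall's inequality concludes the proof. ∎

For a sequence of functions $w=(w_0,\dots,w_N)$, set

$$[w]=\|w_N(X_N)\|_{L^2}+\sum_{n<N}\|(Qw_{n+1}-w_n)(X_n)\|_{L^2}.$$

The approximation error $\varepsilon$ is defined by $\varepsilon^2=\mathbb E\inf\{[v-\mathcal V]^2:v_n\in\mathcal F_n\}$, where the expectation is over the features. The next lemma uses that empirical projections are contractions, as in the pathwise analysis of [13].

**Lemma 5.2.** *Put $G_l=f(t_l,\mathbf X_l,Y_l)-F_l(\mathbf X_l)$. For $n<N$,*

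$$\Big\|Y_n-\mathcal V_n(\mathbf X_n)-\sum_{l=n}^{N-1}\Pi_{n,l}(\xi_l+hG_{l+1})\Big\|_J\le3\varepsilon. \tag{5.1}$$

*Moreover,*

$$\mathrm{err}\le C(e^{N,\delta}+\varepsilon^2+\mathrm{err}_{\rm stat}),\qquad \mathrm{err}_{\rm stat}\le\frac C{NJ}\max_n\sum_{l=n}^{N-1}\mathbb E\|\Pi_{n,l}\|_F^2. \tag{5.2}$$

*Proof.* Condition on the features, choose $v_n\in\mathcal F_n$, and put $w=v-\mathcal V$. Write

$$w_{l+1}(\mathbf X_{l+1})-w_l(\mathbf X_l)=r_l+\zeta_l,\qquad r_l=(Qw_{l+1}-w_l)(\mathbf X_l).$$

Both $(\zeta_l)$ and $(\xi_l)$ are martingale differences. Since $P_l$ fixes $v_l(\mathbf X_l)$, (2.5) gives

$$Y_l-v_l(\mathbf X_l)=P_l\big(Y_{l+1}-v_{l+1}(\mathbf X_{l+1})+\xi_l+hG_{l+1}+r_l+\zeta_l\big).$$

By iteration, the vector in (5.1) equals

$$w_n(\mathbf X_n)+\sum_{l\ge n}\Pi_{n,l}\zeta_l+\Big(\sum_{l\ge n}\Pi_{n,l}r_l-\Pi_{n,N-1}w_N(\mathbf X_N)\Big).$$

The bracket has norm at most $[w]$. The orthogonal sum $w_n(\mathbf X_n)+\sum_{l\ge n}\zeta_l$ equals $w_N(\mathbf X_N)-\sum_{l\ge n}r_l$, so

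$$\|w_n(\mathbf X_n)\|_J^2+\sum_{l\ge n}\|\zeta_l\|_J^2\le[w]^2.$$

The matrix $\Pi_{n,l}$ depends on the paths only up to time $l$. Hence the vectors $\Pi_{n,l}\zeta_l$ are orthogonal, and each of the first two terms also has norm at most $[w]$. The vector in (5.1) does not depend on $v$. Taking the infimum over $v$, squaring, and averaging over the features proves (5.1).

Since $\|G_l\|\le L\|Y_l-\mathcal V_l(\mathbf X_l)\|$, Grönwall's inequality and Lemma 5.1 give the first bound in (5.2). The vectors $\Pi_{n,l}\xi_l$ are orthogonal as well. Given the past, the coordinates of $\xi_l$ are independent and centred, with variance at most $Ch$ by Lemma 5.1 and (2.3). This gives the second bound. ∎

**Lemma 5.3.** *Let Assumptions 3.1–3.3 hold.*

1. *In case (RN), the $C^2$-distance of each trigonometric polynomial from $\mathcal F$ tends to $0$ almost surely as $K\to\infty$.*
2. *Almost surely, $\operatorname{rank}P_n=\min(K,J)$.*
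3. *We have $\varepsilon\le\varepsilon_K$, with $\varepsilon_K$ as in Theorem 3.4.*

*Proof.* (1) For a non-polynomial $\rho\in C^2(\mathbb R)$, the functions $y\mapsto\rho(a^\top y-b)$ span a dense subspace of $C^2(\mathbb R^{2d})$, for locally uniform convergence of derivatives up to order two [19, Theorem 4.1]. Every trigonometric polynomial is a polynomial in $\iota(x)$. The points $(A_i,B_i)$ are almost surely dense, and a neuron depends continuously in $C^2(\mathbb T^d)$ on its parameters.

(2) We argue as in [12]. The points $X_n^j$ are almost surely distinct. For $\lambda\in\mathbb R^J\setminus\{0\}$, the analytic function $(a,b)\mapsto\sum_j\lambda_j\rho(a^\top\iota(X_n^j)-b)$ is not identically zero, by density. Its zero set is therefore null, so each new neuron raises the rank until the rank equals $J$. In case (TP), a nonzero element of $\mathcal F$ vanishes only on a null set. Hence each new point raises the rank until it equals $K$.

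(3) Let $\mathcal S_R$ be the Fourier truncation to $\|k\|_\infty\le R$. It commutes with $Q$, so $w=\mathcal S_R\mathcal V-\mathcal V$ satisfies

$$Qw_{n+1}-w_n=h(I-\mathcal S_R)QF_{n+1}.$$

Since $\|(I-\mathcal S_R)\varphi\|_{L^2}\le\operatorname{Lip}(\varphi)/R$, we get $[w]\le C/R$. This settles (TP).

For (RN), expand $\mathcal S_R\mathcal V_n=\sum_ia_{n,i}p_i$ in the real Fourier basis. By (2.3) and Taylor's formula, $\|Q\varphi-\varphi\|_\infty\le Ch\|\varphi\|_{C^2}$. Together with (2.4), this gives $|a_{n,i}|\le C$ and $|a_{n+1,i}-a_{n,i}|\le C_Rh$. Replacing each $p_i$ by a $C^2$-nearest element of $\mathcal F$ yields

$$\inf_v[v-\mathcal V]\le C/R+C_R\max_i\operatorname{dist}_{C^2}(p_i,\mathcal F).$$

The right side does not depend on $N,\delta,\mathcal M,J$. Let first $K\to\infty$, using (1) and dominated convergence, and then $R\to\infty$. ∎

### 5.2. A Nash inequality for products of projections

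In this subsection, $(U_n)$ is any Markov chain on $\mathbb T^d$ whose marginals have densities with values in $[p_*,p^*]$. We take $J$ independent copies, denoted $\mathbf U_n$, and define $P_n$ and $\Pi_{n,l}$ from $\mathbf U_n$ and $\mathcal F=\operatorname{span}(\varphi_1,\dots,\varphi_K)$.

We assume only that the $\varphi_i$ are independent of each other and of the paths, and that the law of $\mathcal F$ is translation invariant. This is clear for (TP). It holds for (RN) because a translation acts on $\iota(x)$ by an orthogonal matrix. We suppose $K<p_*J$ and put

$$\eta=p_*-K/J,\qquad\theta=\frac\eta{2p^*},\qquad b=\frac{11}{\theta\eta}.$$

For $m\in\mathbb N$, divide $\mathbb T^d$ into $m^d$ congruent cubes, and let $q_m(x)$ be the cube containing $x$. In the next two lemmas the time index is fixed and omitted. We write $j\in q$ if $U^j$ lies in the cube $q$, and $n_q$ for the number of such $j$.

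The first lemma shows that the $J-K$ unused degrees of freedom are spread over the whole torus, at every scale.

**Lemma 5.4.** *For every $m$,*

$$\sum_q\mathbb E\Big(\theta n_q-\sum_{j\in q}(1-P_{jj})\Big)_+\le\frac{10m^d}\eta.$$

*Proof.* With the convention $0/0=0$, we have

$$P_{jj}=\sup_{\varphi\in\mathcal F}\frac{\varphi(U^j)^2}{\sum_i\varphi(U^i)^2}.$$

Deleting a point can therefore only increase the remaining diagonal entries. Their sum is the rank, which does not increase. Their total increase is thus at most the deleted entry, and hence at most $1$. Deleting a feature subtracts from $P$ a projection of rank at most one.

Let $p$ be the density of $U$. Mark the points independently, with probabilities $p_*/p(U^j)$. Each index is then marked with probability $p_*$, and given the marks, the marked points are independent and uniform. Let $P'$ be the projection formed from the marked points only, and put

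$$\Gamma_q=\theta n_q-\sum_{j\in q,\ j\text{ marked}}(1-P'_{jj}).$$

By the monotonicity above, it suffices to bound $\sum_q\mathbb E(\Gamma_q)_+$.

By translation invariance, the sum in $\Gamma_q$ has the same expectation for all cubes. These expectations add up to at least $p_*J-K=\eta J$. Since $\mathbb En_q\le p^*Jm^{-d}$, we obtain

$$\mathbb E\Gamma_q\le-a,\qquad a=\frac{\eta J}{2m^d}.$$

Deleting a point changes the vector $(\Gamma_q)_q$ by at most $3$ in $\ell^1$: at most $1$ through the counts, and at most $2$ through the diagonal of $P'$. Resampling a point together with its mark therefore changes the vector by at most $6$. Resampling a feature changes it by at most $2$.

The Efron–Stein inequality [20] bounds a variance by half the sum of the expected squared changes under resampling of one independent variable. Summing it over $q$ gives

$$\sum_q\operatorname{Var}\Gamma_q\le\tfrac12(36J+4K)\le20J.$$

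Finally, $(x-a)_+\le x^2/(4a)$ for all real $x$. Thus $\sum_q\mathbb E(\Gamma_q)_+\le20J/(4a)=10m^d/\eta$. ∎

Let $\mathcal G_m$ be the $\sigma$-algebra generated by the features and by $q_m(U^1),\dots,q_m(U^J)$.

**Lemma 5.5** (Nash inequality). *Let $s$ be a random symmetric matrix with $0\le s\le I$ and $Ps=s$. Then, for every $m$,*

$$\mathbb E\|s\|_F^2\le bm^d+\frac2\theta\,\mathbb E\big\|s-\mathbb E[s|\mathcal G_m]\big\|_F^2 .$$

*Proof.* Put $\bar s=\mathbb E[s|\mathcal G_m]$ and $D=\mathbb E[I-P|\mathcal G_m]$. Since $(I-P)\bar s=(I-P)(\bar s-s)$ and $0\le\bar s^2\le I$,

$$\mathbb E\|s-\bar s\|_F^2\ge\mathbb E\|(I-P)\bar s\|_F^2=\mathbb E\operatorname{tr}(D\bar s^2)\ge\theta\,\mathbb E\|\bar s\|_F^2-\mathbb E\operatorname{tr}(\theta I-D)_+ . \tag{5.3}$$

Given $\mathcal G_m$, points in the same cube are exchangeable. Hence $D_{ij}$ depends only on the cubes of $i$ and $j$ and on whether $i=j$. It follows that $D$ acts as a scalar $\lambda_q$ on the vectors supported in $\{j\in q\}$ whose coordinates sum to zero.

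Complete this subspace by the normalized indicator of $\{j\in q\}$. Since $D\le I$, we get

$$\sum_{j\in q}D_{jj}\le(n_q-1)\lambda_q+1 .$$

The remaining eigenvalues of $D$, one for each nonempty cube, are nonnegative. Therefore

$$\operatorname{tr}(\theta I-D)_+\le\sum_{q:\,n_q\ge1}\Big[\theta+\Big(\theta(n_q-1)+1-\sum_{j\in q}D_{jj}\Big)_+\Big]\le m^d+\sum_q\Big(\theta n_q-\sum_{j\in q}D_{jj}\Big)_+ .$$

By Jensen's inequality and Lemma 5.4, the expectation of the right side is at most $11m^d/\eta$. Insert this into (5.3), and use $\mathbb E\|s\|_F^2=\mathbb E\|\bar s\|_F^2+\mathbb E\|s-\bar s\|_F^2$ and $\theta\le1$. ∎

We now bring in the motion of the paths. Let $\gamma_m\in[0,1]$ be numbers such that

$$\gamma_m\,\mathbb E\operatorname{Var}\big(\varphi(U_n)\,|\,q_m(U_n)\big)\le\mathbb E\operatorname{Var}\big(\varphi(U_n)\,|\,U_{n'}\big) \tag{5.4}$$

for all $\varphi\in L^2$ and all times with $|n-n'|=1$. This condition involves only a single path.

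**Proposition 5.6.** *Define $y_0=K$ and*

$$y_{l+1}=y_l-\sup_m\frac{\theta\gamma_m}2\,(y_l-bm^d)_+ .$$

*Then $\mathbb E\|\Pi_{n,n+l}\|_F^2\le y_{\lfloor l/2\rfloor}$ for all $n$ and $l$.*

*Proof.* All conditional expectations below are also conditional on the features.

*Step 1.* We extend (5.4) to $J$ paths without loss. On $L^2(\operatorname{law}U_r)$, let $\mathcal B$ be conditional expectation given the cube. Let $\mathcal A=\mathcal T^*\mathcal T$, where $\mathcal T$ is conditional expectation given $U_{r+1}$. Then (5.4) says that

$$0\le\mathcal A\le\mathcal B+(1-\gamma_m)(I-\mathcal B).$$

Tensor powers preserve the order of positive operators. The $J$-th tensor power of the right side is the identity on the range of $\mathcal B^{\otimes J}$, and at most $1-\gamma_m$ on its orthogonal complement. Hence

$$I-\mathcal A^{\otimes J}\ge\gamma_m(I-\mathcal B^{\otimes J}). \tag{5.5}$$

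*Step 2.* For $r\ge n$, put $s_r=\mathbb E[\Pi_{n,r}^\top\Pi_{n,r}\,|\,\mathbf U_r]$ and $x_r=\mathbb E\|s_r\|_F^2$. Then $0\le s_r\le I$, $P_rs_r=s_r$ and $x_n\le K$. The Markov property gives

$$s_{r+1}=P_{r+1}\,\mathbb E[s_r|\mathbf U_{r+1}]\,P_{r+1}.$$

Projections do not increase the Frobenius norm. Applying (5.5) to each entry of $s_r$, and then Lemma 5.5 at time $r$, we obtain

$$x_r-x_{r+1}\ge x_r-\mathbb E\big\|\mathbb E[s_r|\mathbf U_{r+1}]\big\|_F^2\ge\gamma_m\,\mathbb E\big\|s_r-\mathbb E[s_r|\mathcal G_m]\big\|_F^2\ge\frac{\theta\gamma_m}2(x_r-bm^d)_+ .$$

The map $y_l\mapsto y_{l+1}$ is an infimum of nondecreasing functions. By induction, $x_r\le y_{r-n}$.

*Step 3.* The reversed chain satisfies the same assumptions. Thus $\tilde s_r=\mathbb E[\Pi_{r,n+l}\Pi_{r,n+l}^\top\,|\,\mathbf U_r]$ satisfies $\mathbb E\|\tilde s_r\|_F^2\le y_{n+l-r}$.

Take $r=n+\lfloor l/2\rfloor$. We have $\Pi_{n,n+l}=\Pi_{n,r}\Pi_{r,n+l}$, and past and future are conditionally independent given $\mathbf U_r$. Therefore

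$$\mathbb E\|\Pi_{n,n+l}\|_F^2=\mathbb E\operatorname{tr}(s_r\tilde s_r)\le(y_{r-n}\,y_{n+l-r})^{1/2}\le y_{\lfloor l/2\rfloor}.\qquad∎$$

**Lemma 5.7.** *Under Assumption 3.2, the chain $U=X$ satisfies (5.4) with $\gamma_m=c\min\{1,h\Psi(m)\}$. For these $\gamma_m$,*

$$\frac1N\sum_{l=0}^Ny_l\le C\Big(\frac K{\eta N}+K_{\rm eff}\Big). \tag{5.6}$$

*The bound (5.6) also holds for general $p_*,p^*$ and $\Psi(r)=r^2$, with $C$ depending on $p^*$.*

*Proof.* For $a\in\mathbb N$ we have $\psi(ak)\le a^2\psi(k)$. Hence $\Psi(r)\le\lceil r/\|k\|\rceil^2\psi(k)$ for $k\ne0$, and consequently

$$\psi(k)\ge\tfrac14\Psi(r)\min\{1,\|k\|^2/r^2\},\qquad\Psi(ar)\le4a^2\Psi(r)\quad(a\ge1). \tag{5.7}$$

Each $X_n$ is uniform on $\mathbb T^d$. By (2.3) and (5.7), the right side of (5.4) equals

$$\sum_k(1-|\chi(k)|^2)|\widehat\varphi(k)|^2\ge c\min\{1,h\Psi(m)\}\sum_k\min\{1,\|k\|^2/m^2\}\,|\widehat\varphi(k)|^2 .$$

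Writing the variance in each cube as a double integral gives

$$\mathbb E\operatorname{Var}\big(\varphi(X_n)|q_m(X_n)\big)\le2^{d-1}\sup_{\|z\|_\infty\le2\pi/m}\|\varphi(\cdot+z)-\varphi\|_{L^2}^2\le C\sum_k\min\{1,\|k\|^2/m^2\}\,|\widehat\varphi(k)|^2 .$$

This proves (5.4).

For (5.6), put

$$z_l=e^{-l/N}y_l,\qquad m(z)=\lfloor(z/2b)^{1/d}\rfloor,\qquad\omega(z)=h+\eta\min\{1,h\Psi(m(z))\}.$$

Note that $\Psi(0)=0$ and that $\omega$ is nondecreasing. For every $m\ge1$, the recursion gives

$$z_l-z_{l+1}\ge\frac{z_l}{2N}+\frac{\theta\gamma_m}{2e}(z_l-bm^d)_+ .$$

Choose $m=m(z_l)$ if this is positive, and otherwise keep only the first term. In both cases $z_l-z_{l+1}\ge c\,z_l\,\omega(z_l)$. Hence $z_l\le C\int_{z_{l+1}}^{z_l}dz/\omega(z)$, and

$$h\sum_{l=0}^Ny_l\le C\int_0^K\frac{h\,dz}{\omega(z)}\le C\,\frac{Kh}\eta+C\int_0^K\frac{dz}{1+\eta\Psi(m(z))}.$$

Let $z\in(i-1,i]$, and recall that $b=22p^*/\eta^2$. If $m(z)\ge1$, then $(\eta^2i)^{1/d}\le Cm(z)$. If $m(z)=0$, then $(\eta^2i)^{1/d}\le C$. By (5.7) and $\Psi(1)\le C$, in both cases

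$$1+\eta\Psi\big((\eta^2i)^{1/d}\big)\le C\big(1+\eta\Psi(m(z))\big).$$

The last integral is therefore at most $CK_{\rm eff}$. ∎

### 5.3. Proof of the main results

*Proof of Theorem 3.4.* The bound on $\mathrm{err}$ follows from (5.2) and Lemma 5.3(3). The estimate (3.1) follows from (5.2), Proposition 5.6 and Lemma 5.7, with $p_*=p^*=1$. ∎

*Proof of Theorem 3.5.* The comparison of $\mathrm{err}$ with $\mathrm{err}_{\rm stat}$ follows from (5.1) and Lemma 5.1. In case (TP) with exact simulation, $\mathcal V_n=u(t_n,\cdot)\in\mathcal F$. Then $\varepsilon=0$ and the two errors coincide.

Put $\chi_1=\chi(\mathbf e_1)$. The coordinate $\xi_l^j$ is the real part of

$$\chi_1^{N-l-1}e^{\mathbf i\langle\mathbf e_1,X_l^j\rangle}\big(e^{\mathbf i\langle\mathbf e_1,\Delta_l^j\rangle}-\chi_1\big).$$

Translate the paths and the space $\mathcal F$ together by $\frac\pi2\mathbf e_1$. This preserves their joint law and all projections, and multiplies the last expression by $\mathbf i$. Its real and imaginary parts therefore contribute equally, so

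$$\mathbb E\|\Pi_{0,l}\xi_l\|^2=\tfrac12|\chi_1|^{2(N-l-1)}(1-|\chi_1|^2)\,\mathbb E\|\Pi_{0,l}\|_F^2 .$$

By (2.3), for $N\ge C$,

$$\mathrm{err}_{\rm stat}\ge c\,\psi(\mathbf e_1)\,\Sigma,\qquad\Sigma=\frac1{NJ}\sum_{l=0}^{N-1}\mathbb E\|\Pi_{0,l}\|_F^2 .$$

It remains to bound $\Sigma$ from below. In (1) and (3) we use that $\|\Pi_{0,l}\|_F^2$ is at least the dimension of the intersection of the ranges of $P_0,\dots,P_l$.

(1) If $K\ge J$, then all $P_n$ equal $I$ by Lemma 5.3(2), and $\Sigma=1$. If $K<J$, the intersection has dimension at least $K-l(J-K)$. Summing over $l\le K/(2(J-K))$ gives

$$\Sigma\ge\frac K{2NJ}\min\Big\{N,\max\Big\{1,\frac K{2(J-K)}\Big\}\Big\}\ge\frac18\min\Big\{1,\frac K{N(J-K)}\Big\}.$$

The last inequality follows by treating $K\le J/2$ and $K>J/2$ separately.

(2) Let $p_k(x)=e^{\mathbf i\langle k,x\rangle}$ for $\|k\|_\infty\le R$. Since $P_l$ fixes $p_k(\mathbf X_l)$, successive conditioning gives

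$$\mathbb E[\Pi_{0,l}\,p_k(\mathbf X_l)\,|\,\mathbf X_0]=\chi(k)^l\,p_k(\mathbf X_0).$$

Put $a_l=\sum_k|\chi(k)|^{2l}$ and $H=\sum_k\overline{\chi(k)}^{\,l}p_k(\mathbf X_l)\,p_k(\mathbf X_0)^*$. Then $\mathbb E\operatorname{tr}(\Pi_{0,l}H)=Ja_l$.

For $i\ne j$ the difference $X_l^i-X_0^j$ is uniform, so $\mathbb E|H_{ij}|^2=a_l$. Also $|H_{jj}|^2\le Ka_l$. Thus $\mathbb E\|H\|_F^2\le2J^2a_l$, and the Cauchy–Schwarz inequality yields $\mathbb E\|\Pi_{0,l}\|_F^2\ge a_l/2$.

By (2.3), $|\chi(k)|^{2l}\ge\frac12$ whenever $lh\|k\|^2\le c$. Hence

$$\Sigma\ge\frac cJ\sum_{\|k\|_\infty\le R}\frac1{1+\|k\|^2}\ge\frac cJ\sum_{i\le K}i^{-2/d}.$$

(3) Let $\lambda=\nu(\mathbb R^d)$. For each jump of each path up to time $t_l$, impose on $\varphi\in\mathcal F$ the linear condition that it takes the same value before and after the jump. Such a function satisfies $\varphi(\mathbf X_0)=\dots=\varphi(\mathbf X_l)$. The expected number of conditions is $\lambda Jt_l$. By Lemma 5.3(2),

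$$\mathbb E\|\Pi_{0,l}\|_F^2\ge(\min(K,J)-\lambda Jt_l)_+ .$$

With $\alpha=\min\{1,K/J\}$, we obtain $\Sigma\ge T^{-1}\int_0^T(\alpha-\lambda t)_+dt\ge c\alpha^2$. ∎

*Proof of Corollary 3.6.* For every $r>0$,

$$K_{\rm eff}\le\frac{r^d}{\eta^2}+\frac K{1+\eta\Psi(r)}. \tag{5.8}$$

Under the hypothesis of (1), for each $\Lambda>0$ there are $r$ and $\delta_0>0$ such that $\Psi(r)\ge\Lambda$ for all $\delta\le\delta_0$. This is clear if $\sigma$ is invertible. Otherwise, choose $\delta_0$ with $\nu(A_{\delta_0})>\Lambda$ and apply the Riemann–Lebesgue lemma to the restriction of $\nu$ to $A_{\delta_0}$. If $\eta$ stays away from $0$, then (5.8) gives $K_{\rm eff}/J\to0$.

The hypothesis of (2) means that $\eta^{2+d/2}J\to\infty$. Taking $r^2=\Lambda/\eta$ in (5.8) gives

$$\frac{K_{\rm eff}}J\le\frac{\Lambda^{d/2}}{\eta^{2+d/2}J}+\frac C\Lambda,$$

so again $K_{\rm eff}/J\to0$. In (3) we use $K_{\rm eff}\le K$. All convergence statements now follow from Theorem 3.4.

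In each case $\psi(\mathbf e_1)$ eventually stays away from $0$. The statements of non-convergence follow from parts (1) and (3) of Theorem 3.5, applied along a subsequence where necessary. ∎

*Proof of Corollary 3.7.* The first bound follows from Theorem 3.4, since $\eta\ge\frac12$ and $K_{\rm eff}\le CK^{1-2/d}$.

For the second we argue as in [6]. The empirical Gram matrix of the orthonormal Fourier basis has mean $I$. It is a sum of independent positive semidefinite matrices of norm $K/J$. By the matrix Chernoff bound [21, Theorem 1.1], its least eigenvalue is at most $\frac12$ with probability at most $Ke^{-J/(8K)}\le K^{-2}$.

On that event the truncated squared error is at most $4\vartheta^2$. Outside it,

$$\|\widehat v_n-\mathcal S_Ru(t_n,\cdot)\|_{L^2}^2\le\frac2J\|Y_n-(\mathcal S_Ru)(t_n,\mathbf X_n)\|^2 .$$

The right side has expectation at most $4\,\mathrm{err}+CK^{-2/d}$. Since $\|(I-\mathcal S_R)u(t_n,\cdot)\|^2_{L^2}\le CK^{-2/d}$ and truncation does not increase the distance to $u$, the claim follows. ∎

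*Proof of Theorem 3.8.* For (1), by (5.2), it suffices to show that $\mathrm{err}_{\rm stat}\to0$ and $\varepsilon\to0$.

*Step 1: the statistical error.* The chain $U_n=\Theta_{t_n}(X_n)$, $1\le n\le N$, has uniform marginals. It is a one-to-one image of the standard normal chain $\Xi_n=W_{t_n}/\sqrt{t_n}$, whose consecutive states have squared correlation $n/(n+1)\le1-1/N$.

Decompose a function $\varphi$ of $\Xi_n$ into its Hermite components $\varphi^{(a)}$ of degree $a$. By Mehler's formula, the right side of (5.4) is at least

$$\tfrac12\sum_a\min\{1,a/N\}\|\varphi^{(a)}\|_{L^2}^2 .$$

Fix $\Lambda\in\mathbb N$. The conditional expectation $\mathcal B_m$ given the cube converges strongly to the identity as $m\to\infty$. We can therefore choose $m$, depending only on $\Lambda$ and $d$, such that $\|(I-\mathcal B_m)p\|_{L^2}^2\le\|p\|_{L^2}^2/\Lambda$ for all polynomials $p$ of degree at most $\Lambda$. Since $\mathcal B_m$ fixes the constants,

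$$\|(I-\mathcal B_m)\varphi\|_{L^2}^2\le2\sum_a\min\{1,a/\Lambda\}\|\varphi^{(a)}\|_{L^2}^2 .$$

Thus (5.4) holds for this $m$ with $\gamma_m=\Lambda/(4N)$, provided $N\ge\Lambda$. Proposition 5.6 applies with

$$y_l\le bm^d+K\Big(1-\frac{\eta\Lambda}{16N}\Big)^l .$$

Also $\|\Pi_{0,l}\|_F\le1$, because $P_0$ has rank one. By (5.2),

$$\mathrm{err}_{\rm stat}\le C\Big(\frac{m^d}{\eta^2J}+\frac1{\eta\Lambda}\Big).$$

As $\Lambda$ is arbitrary, $\mathrm{err}_{\rm stat}\to0$.

*Step 2: the approximation error.* Put $\mathcal L=\partial_t+\frac12\sum_r\partial_{x_r}^2$ and $F(t,x)=f(t,x,u(t,x))$. For $w\in C_b^{1,2}$ define

$$\mathcal R(w)=\|(w(T,\cdot)-g)(x_0+W_T)\|_{L^2}+\int_0^T\|(\mathcal Lw+F)(t,x_0+W_t)\|_{L^2}\,dt .$$

Itô's formula and Lemma 5.1 give $[(w(t_n,\cdot))_n-\mathcal V]\le\mathcal R(w)+CN^{-1/2}$. We construct networks for which $\mathcal R$ is small.

First, solve the linear heat equation with mollified $g$ and $F$, and multiply the solution by a cutoff at a large radius. This gives a smooth $w$, compactly supported in $x$, with $\mathcal R(w)$ arbitrarily small.

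Second, let $\tau$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For small $t_*>0$ put

$$\tilde w=a+\tau(t/t_*)(w-a),\qquad a=w(0,x_0).$$

Since $\|w(t,x_0+W_t)-a\|_{L^2}=O(\sqrt t)$, we have $\mathcal R(\tilde w)=\mathcal R(w)+O(\sqrt{t_*})$.

Third, by compactness of the support, $\tilde w(t,x)=a+H(t,\Theta_t(x))$, where $H$ is smooth on $[0,T]\times\mathbb T^d$ and vanishes for $t\le t_*$. The spatial Fourier sums of $H$ converge in $C^{1,2}$. In such a sum, replace each basis function by a $C^2$-close element of $\mathcal F$, using Lemma 5.3(1). These approximations of $H$ still vanish for $t\le t_*$, and $\Theta$ has bounded derivatives for $t\ge t_*$. They therefore change $\mathcal R$ arbitrarily little when $K$ is large. The resulting function belongs to $\mathcal F_n$ at each time $t_n$.

Consequently, the infimum of $\mathcal R$ over such networks and the zero function tends to $0$ almost surely as $K\to\infty$. It is bounded by $\mathcal R(0)$ and does not depend on $N$. Dominated convergence gives $\varepsilon\to0$, which proves (1).

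*Step 3: the case $K\ge J$.* The proof of Lemma 5.3(2) gives $P_n=I$ for $n\ge1$. By (2.5), $\widehat v_0$ is then the average of $J$ independent Euler approximations of $y(0)$. These are uniformly bounded and converge pathwise as $N\to\infty$. The mean of $\widehat v_0$ thus tends to $\mathbb Ey(0)$, and its variance is at most $C/J$. ∎

*Proof of Proposition 3.9.* For a bounded drift and a uniformly elliptic, Hölder continuous diffusion matrix, the transition densities of the Euler scheme have two-sided Gaussian bounds that are uniform in $N$ [14, Theorem 2.1]. Integrating them over the starting point shows that the densities of $X_n$ on $\mathbb T^d$ lie in a fixed interval $[p_*,p^*]$ with $p_*>0$.

The one-step kernel dominates a constant multiple of the kernel of $\mathcal N(x,chI)$. The right side of (5.4) equals $\inf_{\tilde\varphi}\mathbb E|\varphi(U_n)-\tilde\varphi(U_{n'})|^2$, so it is monotone in the joint law. In the same way, the conditional variance on the left side is monotone in the marginal law. Comparison with the Brownian case of Lemma 5.7 gives (5.4) with $\gamma_m=c\min\{1,hm^2\}$.

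Finally, the Euler flow is Lipschitz in $L^2$ with respect to its starting point, uniformly in $N$. By Grönwall's inequality the $\mathcal V_n$ are uniformly Lipschitz, so the second bound in (5.2) remains valid. Proposition 5.6 and (5.6) complete the proof. ∎
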